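# THE MINIMUM OF TWO UCBS STOPS BIAS AMPLIFICATION IN HYBRID LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid LinUCB scores an action by the smaller of two upper confidence bounds, one computed from online data and one from online and offline data pooled. Its guarantees assume that the bias allowance $V$ is at least the true bias $B$. We study what happens when $V<B$. Pooling can magnify the bias by about $\sqrt\kappa/2$, where $\kappa$ is the condition number of the offline design, and taking a minimum cannot restore lost optimism. Nevertheless, on a fixed action set with enough offline coverage, the algorithm loses at most $B-V+o(1)$ per round, and the constant $1$ is exact. We prove this for every $V$ on finite action sets, and for $V=0$ on all compact action sets. Both the minimum and the fixed action set are needed. For $V=0$, the factor $1$ becomes $\Theta(\log\kappa)$ if the online bound is dropped or the action sets are i.i.d., and exactly $(\sqrt\kappa+1/\sqrt\kappa)/2$ if they change arbitrarily.

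## 1 INTRODUCTION

A bandit learner often starts with a log collected in an environment that has since changed. For linear rewards, Zhou et al. (2026) propose Hybrid LinUCB (H-LinUCB), which builds on the MIN-UCB rule of Cheung & Lyu (2024). It keeps an online confidence ellipsoid and a pooled one, and maximizes the smaller of the two upper bounds. The pooled radius contains a term $\sqrt{\lambda_{\max}(V_0)}\,V$, where $V_0$ is the offline Gram matrix and $V$ is meant to bound the bias. If it does, both ellipsoids contain the true parameter and the usual analysis applies.

A user who underestimates the bias, or overlooks it and sets $V=0$, has no such guarantee. There are two reasons to expect a bad outcome. First, the pooled estimate need not lie between the offline and online parameters, and its error can far exceed the distance between them. Second, optimistic algorithms get stuck by scoring good actions too low, and a minimum only lowers scores. This leads to the question:

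*When the bias allowance is too small, by what factor is the remaining bias amplified into regret, and does the online ellipsoid still give any protection?*

For $V=0$ and large samples, the worst-case regret per round, divided by the bias, is as follows.

| Action sets | H-LinUCB | Pooled UCB alone |
|---|---|---|
| Fixed | exactly $1$ | $\Theta(1+\log\kappa)$ |
| I.i.d. | $\Theta(1+\log\kappa)$ | $\Theta(1+\log\kappa)$ |
| Arbitrary | exactly $(\sqrt\kappa+1/\sqrt\kappa)/2$ | $\Theta(\sqrt\kappa)$ |

Our contributions are these.

- **A guarantee without a valid bias bound.** We give a finite-sample bound for the unmodified algorithm. For $V=0$, its average reward is, up to statistical error, at least the best reward that one action secures in both the offline and the online environment.
- **Analysis framework.** We replace optimism by a monotonicity property: the largest score essentially never falls. The main technical step shows that this property survives approximate maximization over an infinite action set.
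- **Lower bounds.** Two-dimensional instances match every entry of the table. On one of them H-LinUCB has polylogarithmic regret, while the pooled UCB alone has regret $\Omega(BT\log\kappa)$.

Sections 2 and 3 describe the model and the algorithm. Section 4 states and discusses the results, and Section 5 outlines the proofs. Related work and complete proofs are in the appendices.

## 2 PROBLEM SETUP

**Notation.** Write $\|a\|_A=\sqrt{a^\top Aa}$, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The letter $C$ denotes a universal constant.

**Online model and offline data.** The learner receives $N$ pairs $(b_s,y_s)$ with $y_s=\langle b_s,\theta^{\rm off}\rangle+\eta'_s$. In round $t\le T$ it picks $a_t$ from a compact set $\mathcal A\subset\mathbb R^d$ and observes $x_t=\mu(a_t)+\eta_t$, where $\mu(a)=\langle a,\theta_*\rangle$. Each noise variable is centered and 1-subgaussian, conditionally on the current action and everything before it. Only Theorem 2 lets the action set depend on $t$.

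**Regret.** Let $\mu^*=\max_{a\in\mathcal A}\mu(a)$, $\Delta(a)=\mu^*-\mu(a)$ and $\mathrm{Reg}(T)=\sum_t\Delta(a_t)$.

**Bias and coverage.** Put
$$v=\theta^{\rm off}-\theta_*,\qquad B=\|v\|,\qquad V_0=\sum_sb_sb_s^\top,\qquad G=I+V_0.$$
Let $m$ and $M$ be the smallest and largest eigenvalues of $G$. Set $\kappa=M/m$ and $K(\kappa)=(\sqrt\kappa+1/\sqrt\kappa)/2$.

**Boundedness.** All actions and both parameters have norm at most $1$. The ridge parameter is $1$.

## 3 HYBRID LINUCB WITH TOO SMALL A BIAS ALLOWANCE

Let $V_t=I+\sum_{s<t}a_sa_s^\top$ and $H_t=V_t+V_0$ for $t\ge1$. The two estimates are
$$\hat\theta_t=V_t^{-1}\sum_{s<t}a_sx_s,\qquad \hat\theta_{t,N}=H_t^{-1}\Big(\sum_{s\le N}b_sy_s+\sum_{s<t}a_sx_s\Big).$$
We use the radii of Zhou et al. (2026):
$$\sqrt{\beta_t}=1+\sqrt{2\log(2/\delta)+d\log(1+t/d)},\qquad \rho_t=\sqrt{\lambda_{\max}(V_0)}\,V+\sqrt{\beta_t}+\sqrt{\beta_N}.$$

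**Algorithm 1 (H-LinUCB).** In round $t$, play a maximizer of $U_t^{\rm int}=\min\{U_t^{\rm on},U_t^{\rm hyb}\}$, where
$$U_t^{\rm on}(a)=\langle a,\hat\theta_t\rangle+\sqrt{\beta_t}\|a\|_{V_t^{-1}},\qquad U_t^{\rm hyb}(a)=\langle a,\hat\theta_{t,N}\rangle+\rho_t\|a\|_{H_t^{-1}}.$$

*Pooled LinUCB*, the usual warm start, maximizes $U_t^{\rm hyb}$ instead. Ties are broken by any fixed measurable rule. Throughout, let
$$\beta=\beta_{T+N},\qquad u_t=H_t^{-1}Gv,\qquad \omega_t=U_t^{\rm on}(a_t)-\mu(a_t).$$
The vector $u_t$ is the bias of the pooled estimate, and $u_1=v$.

**Lemma 1.** *On an event $\mathcal E$ of probability at least $1-\delta$, for all $t\le T$ and $\|a\|\le1$,*
$$U_t^{\rm on}(a)\ge\mu(a),\qquad \sum_{s\le T}\omega_s^2\le8\beta^2,\qquad |\langle a,\hat\theta_{t,N}-\theta_*-u_t\rangle|\le\sqrt{\beta/m}.\tag{1}$$
*If $V=0$, then on $\mathcal E$ also*
$$|U_t^{\rm hyb}(a)-\mu(a)-\langle a,u_t\rangle|\le3\sqrt{\beta/m}.\tag{2}$$

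**Why pooling drifts.** Ignore noise and confidence widths for the moment. Playing an action shrinks its own bias $\langle a,u_t\rangle$ toward zero, so the pooled score of an overrated action falls as it is played. A slightly worse overrated action can then take over, and fitting its rewards can push the first action's score below the truth. This can repeat many times.

**Why the minimum stops the drift.** In the same idealization, the score used by H-LinUCB and its maximum are
$$f(a,u)=\mu(a)-\langle a,u\rangle_-,\qquad P(u)=\max_{a\in\mathcal A}f(a,u).\tag{3}$$
If the played action is overrated, its score stays at $\mu(a)$. If it is underrated, its score rises. In both cases $P(u_{t+1})\ge P(u_t)$, whatever happens to the other scores. The proofs must make this idealized argument withstand noise.

## 4 REGRET ANALYSIS

Define
$$g_V=\min_{a\in\mathcal A}\Big\{\Delta(a)+\big(\langle a,\theta_*-\theta^{\rm off}\rangle-V\|a\|\big)_+\Big\},\qquad \varepsilon=\frac\beta{\sqrt m}+\Big(\frac{\beta^2\sqrt\kappa B}m\Big)^{1/3}.$$
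Taking $a$ optimal shows that $g_V\le B-V$ whenever $V\le B$.

**Theorem 1.** *Consider either of the following cases.*

*(a) $V=0$, $\mathcal A$ is any compact set, and $\zeta=C\beta\varepsilon$.*

*(b) $0\le V\le B$, $\mathcal A$ is finite, and $\zeta=C|\mathcal A|\varepsilon$.*

*With probability at least $1-2\delta$, H-LinUCB satisfies*
$$\mathrm{Reg}(T)\le(g_V+\zeta)\,T+3\beta\sqrt T.$$
*On the same event, if every nonzero gap is at least $\Delta_{\min}\ge2(g_V+\zeta)$, then $\mathrm{Reg}(T)\le32\beta^2/\Delta_{\min}$.*

**Intuition of the regret.** The leading term involves neither $d$ nor the offline spectrum. For $V=0$,
$$\mu^*-g_0=\max_{a\in\mathcal A}\min\{\langle a,\theta_*\rangle,\langle a,\theta^{\rm off}\rangle\}.$$
Thus $g_0=0$ as soon as the offline model does not underrate an optimal action, however wrong it is elsewhere.

For fixed $d$, and ignoring logarithms, $\zeta$ is small once $m\gg M^{1/3}$. The condition number may therefore grow polynomially. For example, $m\asymp\sqrt N$ and $M\asymp N$ is allowed.

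*Remark 1.* Part (a) uses the pooled score only through (2). It remains true if that score is the greedy estimate or the corresponding lower confidence bound.

**Comparison with Zhou et al. (2026) and Han et al. (2026).** Both papers prove regret bounds for a minimum of two UCBs on the event that the pooled bound is valid. Han et al. allow directional bias bounds and also learn conservative ones from data. They point out that an undersized radius lies outside their guarantee. Theorem 1 treats that case for H-LinUCB, and we know of no earlier result that does.

**Comparison with Cheung & Lyu (2024).** With independent arms, each pooled mean is a convex combination of that arm's offline and online means, so its bias cannot grow. With shared features, the bias at an individual action can reach $K(\kappa)B$. Theorem 1 recovers the constant of the independent case despite this.

*Remark 2.* Theorem 1 measures the cost of misplaced trust in a log, and is not a new minimax rate. Its linear term really occurs, so a learner who knew that $g_VT\gg d\sqrt T$ would have a better guarantee by discarding the log.

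To state the sharp results, call a sequence of instances *$\kappa$-regular* if:

- $d$ and $B>0$ are fixed;
- the offline actions are deterministic, and $G$ has condition number at most $\kappa$;
- $m\to\infty$, $m\le T$, $T+N\le m^2$ and $\delta=1/T$.

The compact action sets $\mathcal A_t$ may be fixed, i.i.d. and independent of the past, or an arbitrary deterministic sequence. Regret is measured against the best action of each round. The *amplification factor* of an algorithm run with $V=0$ is the supremum of $\limsup\mathbb E[\mathrm{Reg}(T)]/(BT)$ over $\kappa$-regular sequences in all dimensions.

**Theorem 2.** *For every $\kappa\ge1$, the amplification factors are those in the table of Section 1, with universal constants in $\Theta(\cdot)$. Moreover, for $0\le V<B\le1$ and $0<\alpha<B-V$, there is a $1$-regular sequence with two fixed actions on which H-LinUCB has $\mathbb E[\mathrm{Reg}(T)]/T\to\alpha=g_V$. All lower bounds use $d=2$ and hold for every admissible noise law.*

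**Intuition of the lower bound.** The logarithm comes from a ladder of actions, each worse than the previous one by order $B$. Pooled LinUCB descends order $\log\kappa$ rungs, while H-LinUCB stays at the top. If each round offers only the even or only the odd rungs, the two halves push each other down, and H-LinUCB descends as well.

## 5 PROOF SKETCHES

### 5.1 PROOF SKETCH OF THEOREM 1

Step 1: Discard exploratory rounds. Few rounds have $\omega_t>\varepsilon$, and together they move $u_t$ by $O(\varepsilon)$. For $V=0$, every other round maximizes (3) to within $O(\varepsilon)$.

Step 2: Control the accumulated error. A round-by-round argument would allow $P$ to fall by order $T\varepsilon$. Instead, we cut time into stages in each of which $P$ falls by order $\varepsilon$. The squared displacement of $u_t$ must double from one stage to the next, apart from a factor paid for by the growth of $\det H_t$. Both are bounded, so there are only $O(\beta)$ stages.

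Step 3: Positive allowances. When the top score is far from every true mean, it has nonnegative drift outside exploratory rounds. On a finite set it can therefore fall only by $O(\varepsilon)$ per action.

### 5.2 PROOF SKETCH OF THEOREM 2

Step 1: Upper bounds. Kantorovich's inequality handles arbitrary action sets. For i.i.d. sets, comparing the current decision rule with earlier ones shows that average regret grows by $O(B)$ per doubling of time. Only the doublings between $m$ and $M$ matter.

Step 2: Lower bounds. On the ladder, one scalar determines the rung played up to a constant, and its logarithm has drift at least of order $1/(m+t)$.

## 6 CONCLUSION

The online ellipsoid of H-LinUCB was introduced as a fallback for a loose bias bound. It also protects against a bound that is too small: on a fixed, well-covered action set, the missing allowance enters the regret with factor exactly one.

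**Future work.** We leave three points open.

- **Positive allowances on infinite sets.** We do not know whether $|\mathcal A|$ in Theorem 1(b) can be replaced by $\beta$.
- **Coverage.** Theorem 1 needs coverage in every direction, and we do not claim that $\zeta$ is optimal.
- **Constants.** The leading constant of $\log\kappa$ is undetermined.

# A RELATED WORK

**Hybrid Bandits.** Vijayan et al. (2025) treat unbiased logs. Cheung & Lyu (2024), Zhou et al. (2026) and Han et al. (2026) treat biased ones. The map $H_t^{-1}G$ appears in the confidence radius of Han et al. Cutkosky et al. (2022) handle an untrusted action hint on the ball with an algorithm that tests the hint explicitly.

**Optimism without Validity.** Lattimore et al. (2020, Appendix E) show that unmodified LinUCB can fail under misspecification when action sets change. Our example in D.3 is in the same spirit. Positive results are known under gap-proportional misspecification (Liu et al., 2023) and for instances in a robust region (Banerjee & Gopalan, 2023). Ben Yahmed et al. (2026) treat undersized radii with unbiased data on curved action sets.

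**Techniques.** Lemma 2(i) is an application of Kantorovich's inequality. Lemma 2(ii) is a standard identity for recursive least squares (compare Azoury & Warmuth, 2001). Using the mixture of past plays as a comparator, as in D.1, appears in Zhu & Nowak (2022). We claim no novelty for these tools.

# B IMPORTANT LEMMAS

The next two lemmas are deterministic. Write
$$e_t=\langle a_t,u_t\rangle,\qquad w_t=\|a_t\|_{H_t^{-1}}\le1,\qquad Z_t(z)=\|u_t-z\|_{H_t}^2.$$

**Lemma 2.** *For any sequence of actions in the unit ball:*

*(i) $\|u_t\|\le K(\kappa)B\le\sqrt\kappa B$.*

*(ii) $\langle a_t,u_{t+1}\rangle=e_t/(1+w_t^2)$, and for every $z$,*
$$Z_{t+1}(z)-Z_t(z)=\langle a_t,z\rangle^2-\frac{e_t^2}{1+w_t^2}.\tag{4}$$

*(iii) $Z_{n+1}(v)\le nB^2$, and*
$$\sum_{s\le n}\langle a_s,u_{n+1}\rangle^2\le\sum_{s\le n}\frac{e_s^2}{1+w_s^2}\le B^2\min\{n,M\}.$$

**Lemma 3 (approximate monotonicity).** *Let $\tau>0$, and suppose that $a_1,\dots,a_n\in\mathcal A$ satisfy $f(a_t,u_t)\ge P(u_t)-\tau$. Put $\gamma=\log(\det H_{n+1}/\det G)$. Then for all $t\le n+1$,*
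$$P(u_t)\ge P(v)-4\tau\big(2+5\gamma+\log_2(1+nB^2/\tau^2)\big).$$

## B.1 PROOF OF LEMMA 1

We use Theorem 1 and Lemmas 10–11 of Abbasi-Yadkori et al. (2011). Let $X_s$ be predictable vectors in the unit ball, let $\eta_s$ be conditionally 1-subgaussian, and let $W_n=I+\sum_{s\le n}X_sX_s^\top$. With probability at least $1-\delta/2$, for all $n$,
$$\Big\|\sum_{s\le n}X_s\eta_s\Big\|_{W_n^{-1}}^2\le2\log(2/\delta)+d\log(1+n/d).$$
In addition, $\sum_{s\le n}\|X_s\|_{W_{s-1}^{-1}}^2\le2d\log(1+n/d)$ always holds. In particular,
$$\sum_{t\le T}w_t^2\le\sum_{t\le T}\|a_t\|_{V_t^{-1}}^2\le2\beta.\tag{5}$$

Applied to the online data, the first inequality gives $\|\hat\theta_t-\theta_*\|_{V_t}\le\sqrt{\beta_t}$. Hence $U_t^{\rm on}\ge\mu$ and $0\le\omega_t\le2\sqrt\beta\|a_t\|_{V_t^{-1}}$. By (5), $\sum_t\omega_t^2\le8\beta^2$.

Now apply it to the offline data followed by the online data. Since
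$$H_t(\hat\theta_{t,N}-\theta_*-u_t)=\sum_{s\le N}b_s\eta'_s+\sum_{s<t}a_s\eta_s-\theta^{\rm off},$$
we get $\|\hat\theta_{t,N}-\theta_*-u_t\|_{H_t}\le\sqrt\beta$. The remaining claims follow from $H_t\succeq mI$, and from $\rho_t\le2\sqrt\beta$ when $V=0$. ∎

## B.2 PROOF OF LEMMA 2

(i) For $u=u_t$ we have $u^\top Gu\le u^\top H_tu=u^\top Gv\le B\|Gu\|$. Since $(MI-G)(G-mI)\succeq0$,
$$\|Gu\|^2+Mm\|u\|^2\le(M+m)\,u^\top Gu\le(M+m)B\|Gu\|\le\|Gu\|^2+\tfrac14(M+m)^2B^2.$$
Cancel $\|Gu\|^2$ and divide by $Mm$.

(ii) Both formulas follow from the Sherman–Morrison identity. For the second, expand
$$Z_t(z)=z^\top H_tz-2z^\top Gv+v^\top GH_t^{-1}Gv.$$

(iii) Sum (4) over $t\le n$ for each of $z=v$, $z=0$ and $z=u_{n+1}$. Use $Z_t\ge0$, together with $Z_1(v)=0$, $Z_1(0)\le MB^2$ and $Z_{n+1}(u_{n+1})=0$. ∎

## B.3 PROOF OF LEMMA 3

Write $P_t=P(u_t)$. By Lemma 2(ii),
$$P_{t+1}\ge f(a_t,u_{t+1})\ge f(a_t,u_t)\ge P_t-\tau.$$
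Let $t_0=1$, and let $t_{j+1}$ be the first $t>t_j$ with $P_t\le P_{t_j}-3\tau$. Let $t_k\le n+1$ be the last such time. Each stage lowers $P$ by at most $4\tau$, so $P_t\ge P_1-4\tau(k+1)$ for all $t$. It remains to bound $k$, and we may assume $k\ge2$.

Put
$$z_j=u_{t_j},\qquad I_j=[t_j,t_{j+1}),\qquad S_j=\|z_{j+1}-z_j\|_{H_{t_j}}^2,\qquad Q_j=\prod_{s\in I_j}(1+w_s^2).$$
Fix $j\le k-2$, and define
$$o_s=\frac{(e_s)_+^2}{1+w_s^2},\qquad O=\sum_{s\in I_j}o_s,\qquad A=2\tau\sum_{s\in I_j}(e_s)_-.$$
For any $z$, the inequalities $f(a_s,z)\le P(z)$ and $f(a_s,u_s)\ge P_s-\tau$ give
$$\langle a_s,z\rangle_-\ge(e_s)_-+P_s-P(z)-\tau.\tag{6}$$
For $s\in I_j$ we have $P_s\ge P(z_{j+1})\ge P(z_{j+2})+3\tau$.

**One stage ahead.** With $z=z_{j+1}$, (6) gives $\langle a_s,z\rangle_-\ge(e_s)_--\tau$. Therefore
$$\langle a_s,z\rangle^2\ge(e_s)_-^2-2\tau(e_s)_-,$$
where the right side is nonpositive if $(e_s)_-<\tau$. Sum (4) over $I_j$. Since $Z_{t_j}(z)=S_j$ and $Z_{t_{j+1}}(z)=0$,
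$$S_j\le A+O.\tag{7}$$

**Two stages ahead.** With $z=z_{j+2}$, (6) gives $\langle a_s,z\rangle\le-(e_s)_--2\tau<0$. Write $Z_s=Z_s(z)$, so that $Z_{t_{j+1}}=S_{j+1}$. By (4),
$$Z_{s+1}\ge Z_s+4\tau(e_s)_-+4\tau^2-o_s.\tag{8}$$
Because $\langle a_s,z\rangle<0$, we have $(e_s)_+\le|\langle a_s,u_s-z\rangle|\le w_s\sqrt{Z_s}$. Thus $o_s\le w_s^2Z_s/(1+w_s^2)$, and (8) implies
$$Z_{s+1}\ge\frac{Z_s}{1+w_s^2}+4\tau^2.$$
It follows that $S_{j+1}\ge4\tau^2$, and that
$$o_s\le w_s^2Z_{s+1}\le S_{j+1}\,w_s^2\prod_{s<r<t_{j+1}}(1+w_r^2).$$
These bounds telescope to $O\le(Q_j-1)S_{j+1}$. Summing (8) then gives
$$2A\le S_{j+1}+O\le Q_jS_{j+1}.$$

**Counting stages.** Substitute into (7), and use $Q^3\ge3Q-2$ for $Q\ge1$:
$$S_j\le\big(\tfrac32Q_j-1\big)S_{j+1}\le\tfrac12Q_j^3S_{j+1}.$$
The matrix determinant lemma gives $\prod_jQ_j\le e^\gamma$. Summing (4) over $I_{k-1}$ with $z=z_k$, and using Lemma 2(iii), gives $S_{k-1}\le nB^2$. Hence
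$$4\tau^2\le S_1\le2^{-(k-2)}e^{3\gamma}nB^2.$$
So $k\le5\gamma+\log_2(nB^2/\tau^2)$, which proves the lemma. ∎

# C PROOF OF THEOREM 1

Work on $\mathcal E$. We show that for every $t$,
$$\Delta(a_t)\le g_V+\zeta+\omega_t.\tag{9}$$
The first claim then follows from $\sum_t\omega_t\le3\beta\sqrt T$. Under the gap condition, (9) gives $\Delta(a_t)\le2\omega_t$ in every suboptimal round. Hence $\mathrm{Reg}(T)\le\sum_t4\omega_t^2/\Delta_{\min}\le32\beta^2/\Delta_{\min}$.

Since gaps are at most $2$, we may assume $\varepsilon\le1$. Since $\mu(a_t)\ge U_t^{\rm int}(a_t)-\omega_t$, it suffices to prove
$$U_t^{\rm int}(a_t)\ge\mu^*-g_V-\zeta.\tag{10}$$
Call round $t$ *exploratory* if $\omega_t>\varepsilon$, and *ordinary* otherwise. By (1), at most $8\beta^2/\varepsilon^2$ rounds are exploratory.

## C.1 ZERO ALLOWANCE, ARBITRARY ACTION SET

Let $\tilde H_t$ be $G$ plus the sum of $a_sa_s^\top$ over ordinary rounds $s<t$, and let $\tilde u_t=\tilde H_t^{-1}Gv$. Then $u_t-\tilde u_t=-H_t^{-1}(H_t-\tilde H_t)\tilde u_t$. Lemma 2(i), applied to the ordinary rounds, gives
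$$\|u_t-\tilde u_t\|\le\frac1m\cdot\frac{8\beta^2}{\varepsilon^2}\cdot\sqrt\kappa B\le8\varepsilon.$$

By (1) and (2), $U_t^{\rm int}(a)\ge f(a,\tilde u_t)-11\varepsilon$ for all $a$ and $t$. In ordinary rounds we also have $U_t^{\rm int}(a_t)\le f(a_t,\tilde u_t)+11\varepsilon$. The subsequence of ordinary rounds therefore satisfies Lemma 3 with $\tau=22\varepsilon$.

For this subsequence, $\gamma\le d\log(1+T/d)\le\beta$. Also $nB^2/\tau^2\le Tm\le T(N+1)$, and $\log(1+T+N)\le\beta$. Thus in every round,
$$U_t^{\rm int}(a_t)\ge P(\tilde u_t)-11\varepsilon\ge P(v)-C\beta\varepsilon.$$
Since $P(v)=\mu^*-g_0$, this is (10). ∎

## C.2 ANY ALLOWANCE, FINITE ACTION SET

Write $Y_t=U_t^{\rm hyb}$ and $L_t=\max_a\min\{\mu(a),Y_t(a)\}$. Let $c_t$ attain this maximum, with $c_t=a_t$ whenever possible. By (1), $U_t^{\rm int}(a_t)\ge L_t$.

Since $V\le2$, we have $\rho_1\ge\sqrt{M-1}\,V+2\ge\sqrt MV$. So $Y_1(a)\ge\mu(a)+\langle a,v\rangle+V\|a\|-\varepsilon$, which gives
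$$L_1\ge\mu^*-g_V-\varepsilon.\tag{11}$$

**Noise.** Put $\xi_t=\langle c_t,H_{t+1}^{-1}a_t\rangle\eta_t$. The coefficients of $\eta_t$ are predictable, and by (5) their squares sum to at most $2\beta/m$. By the subgaussian maximal inequality, all partial sums of $\xi_t$ lie in $[-2\varepsilon,2\varepsilon]$, except with probability $2e^{-\beta}\le\delta$. Assume that they do. The sum over any interval of rounds is then at most $4\varepsilon$ in absolute value.

**One round.** Let $\hat e_t=\langle a_t,\hat\theta_{t,N}-\theta_*\rangle$, so that $|\hat e_t|\le\sqrt\kappa B+\varepsilon$. The least squares update is
$$\hat\theta_{t+1,N}=\hat\theta_{t,N}+H_{t+1}^{-1}a_t(\eta_t-\hat e_t).$$
The bonus $\rho_t\|c_t\|_{H_t^{-1}}$ is at most $\sqrt\kappa B+2\varepsilon$. The update removes at most a fraction $1/(2m)$ of it, because $H_{t+1}\preceq(1+1/m)H_t$ and $\rho_{t+1}\ge\rho_t$. Therefore
$$Y_{t+1}(c_t)\ge Y_t(c_t)+\xi_t-\sigma,\qquad \sigma:=\frac{2(\sqrt\kappa B+\varepsilon)}m\le\frac{4\varepsilon^3}{\beta^2}.\tag{12}$$
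In particular, $L_{t+1}\ge L_t-8\varepsilon$ in every round.

If $c_t=a_t$ and $Y_t(a_t)\le\mu(a_t)$, then (12) holds without $\sigma$, because
$$Y_{t+1}(a_t)-\mu(a_t)=\frac{\hat e_t}{1+w_t^2}+\frac{\rho_{t+1}w_t}{\sqrt{1+w_t^2}}+\xi_t\ge\frac{Y_t(a_t)-\mu(a_t)}{1+w_t^2}+\xi_t.$$

**Free levels.** Call a number *free* if it is farther than $4\varepsilon$ from every $\mu(a)$. Suppose that $L_t$ is free. Then $L_t=Y_t(c_t)<\mu(c_t)-4\varepsilon$.

If round $t$ is also ordinary, then $Y_t(a_t)\ge L_t$ and $\mu(a_t)\ge L_t-\varepsilon$. Freeness forces $\mu(a_t)>L_t$, so $c_t=a_t$. Since $\xi_t\le4\varepsilon$, we conclude that whenever $L_t$ is free,
$$L_{t+1}\ge L_t+\xi_t-\sigma\,\mathbf 1\{t\text{ is exploratory}\}.$$

**Crossings.** Suppose that $x<y$ and that $[x,y]\subset[L_t,L_1]$ consists of free numbers. Let $r$ be the first time with $L_r\le x$, and let $s$ be the last time before $r$ with $L_s\ge y$. The level is free at all times strictly between them. Hence
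$$y-x\le8\varepsilon+4\varepsilon+8\sigma\beta^2/\varepsilon^2\le44\varepsilon.$$
The numbers that are not free are covered by $|\mathcal A|$ intervals of length $8\varepsilon$. So
$$L_1-L_t\le8|\mathcal A|\varepsilon+44(|\mathcal A|+1)\varepsilon.$$
Together with (11), this proves (10). ∎

# D PROOF OF THEOREM 2

Along a regular sequence, $\beta=O(\log m)$ and $\Pr(\mathcal E)\to1$. Put $\iota=3\sqrt{\beta/m}$. Lemmas 1 and 2 do not require a fixed action set. We take $V=0$ except in D.2.

## D.1 UPPER BOUNDS

**Fixed sets, H-LinUCB.** Theorem 1(a) gives a factor of at most $1$.

**Arbitrary sets.** On $\mathcal E$, both rules score every action $a$ within $|\langle a,u_t\rangle|+\iota$ of $\mu(a)$. Writing $\Delta_t$ for the gap in round $t$, it follows that
$$\Delta_t(a_t)\le\Delta_t(a)+|\langle a,u_t\rangle|+|e_t|+2\iota\qquad\text{for all }a\in\mathcal A_t.\tag{13}$$
By Lemma 2(i), the factor is at most $2K(\kappa)$. For H-LinUCB, $|e_t|$ can be replaced by $\omega_t$ in (13). Since $\sum_t\omega_t=o(T)$, its factor is at most $K(\kappa)$.

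**I.i.d. sets, both rules.** This case includes fixed sets. Let $r_t=\mathbb E\Delta_t(a_t)$ and $\bar r_t=t^{-1}\sum_{s\le t}r_s$. For $t\le\lceil m\rceil$, Lemma 2(iii) gives $\|u_t\|\le2B$. So $\bar r_{\lceil m\rceil}\le4B+o(1)$.

Let $\pi_s$ be the decision rule of round $s$, so that $a_s=\pi_s(\mathcal A_s)$. Let $\Sigma_s$ be the conditional mean of $a_sa_s^\top$ before $\mathcal A_s$ is drawn. Fix $t=n+1$. The set $\mathcal A_t$ is independent of $(\pi_1,\dots,\pi_n,u_t)$. Hence $\mathbb E\Delta_t(\pi_s(\mathcal A_t))=r_s$, and
$$\mathbb E\sum_{s\le n}\langle\pi_s(\mathcal A_t),u_t\rangle^2=\mathbb E\sum_{s\le n}u_t^\top\Sigma_su_t\le B^2\min\{n,M\}+\kappa B^2\sqrt n.$$
The last step uses Lemma 2(i), Lemma 2(iii) and the martingale bound $\mathbb E\|\sum_{s\le n}(\Sigma_s-a_sa_s^\top)\|_F^2\le n$.

Average (13) over the comparators $a=\pi_s(\mathcal A_t)$, $s\le n$, and take expectations:
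$$t(\bar r_t-\bar r_{t-1})=r_t-\bar r_{t-1}\le B\min\{1,\sqrt{M/n}\}+\sqrt\kappa Bn^{-1/4}+\mathbb E|e_t|+2\iota+2\delta.$$
Divide by $t$ and sum over $\lceil m\rceil<t\le T$. The first term contributes $O(B(1+\log\kappa))$. So does $\mathbb E|e_t|$, because Lemma 2(iii) and Cauchy–Schwarz give, for each dyadic block,
$$\sum_{n<t\le2n}|e_t|/t\le2B\min\{1,\sqrt{M/n}\}.$$
The other terms contribute $o(1)$. The factor is therefore $O(1+\log\kappa)$.

## D.2 TWO FIXED ACTIONS

Take $\mathcal A=\{(1,0),(0,1)\}$, log each action $m-1$ times, and let $T=m$. Set $\theta_*=(\alpha,0)$ and $v=(-B,0)$, so that $g_V=\alpha$.

While $(1,0)$ has not been played, $u_t=v$. On $\mathcal E$, both rules then score $(1,0)$ at most $\alpha-B+V+\iota$, and score $(0,1)$ at least $-\iota$. For large $m$ the action $(1,0)$ is never played, and the regret is $\alpha T$.

This proves the claim about $g_V$. With $V=0$, it also shows that every entry of the table is at least $1$.

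## D.3 ONE NEW ACTION

Let $G=\mathrm{diag}(M,m)$ with $M=\lfloor\kappa m\rfloor$, and put
$$z=\frac{(1,\sqrt\kappa)}{\sqrt{1+\kappa}},\qquad v=B\,\frac{(\sqrt\kappa,1)}{\sqrt{1+\kappa}},\qquad \theta_*=-\alpha z.$$
Here $B=1/(2\sqrt\kappa)$ and $0<\alpha<K(\kappa)B$. Let $a$ be a unit vector orthogonal to $z$. Offer $\{a\}$ until round $m^{5/4}$, and then $\{a,-z\}$ until $T=\lfloor m^{3/2}\rfloor$.

If only $a$ has been played, then uniformly over $t\ge m^{5/4}$,
$$u_t=\frac{z^\top Gv}{z^\top Gz}\,z+o(1)=K(\kappa)Bz+o(1).$$
On $\mathcal E$, both rules score $a$ at least $-o(1)$, and score $-z$ at most $\alpha-K(\kappa)B+o(1)$. So $-z$ is never played, and the regret is $(\alpha-o(1))T$. Letting $\alpha\uparrow K(\kappa)B$ gives the lower bound $K(\kappa)$ for both rules.

## D.4 THE LADDER

**The instance.** Let $k=\lceil\log_2\kappa\rceil+4$ and $B=1/(4k)$. Take
$$\theta_*=(1/2,0),\qquad v=(B,0),\qquad G=\mathrm{diag}(M,m),\qquad T=M=\lfloor\kappa m\rfloor.$$
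The log consists of copies of $(-1,0)$ and $(0,1)$. For $0\le j\le k$, *rung $j$* is the action
$$(p_j,q_j)=\big(\tfrac12-\tfrac{Bj}{50},\ 2^{-j-1}\big).$$
Thus $p_j\in[0.49,0.5]$, and each rung is worse than the previous one by $B/100$. We consider two cases.

- **Case 1.** Pooled LinUCB runs on the fixed set made of all rungs and the two logged actions.
- **Case 2.** H-LinUCB is offered the even rungs or the odd rungs, according to independent fair coins.

**The bias.** Suppose that only rungs have been played, with $j_s$ the rung of round $s$. Put
$$h_t=m+\sum_{s<t}q_{j_s}^2,\qquad \psi_t=\frac1{h_t}\sum_{s<t}p_{j_s}q_{j_s},\qquad \chi_t=1+\psi_t.$$
Cauchy–Schwarz gives $h_t\psi_t^2\le\sum_{s<t}p_{j_s}^2\le t/4$. Hence $\psi_t\le\sqrt\kappa/2$ and $h_t\chi_t^2\le2m+t$. Solving $H_tu_t=(MB,0)$ gives
$$u_t=\nu_t(1,-\psi_t),\qquad \nu_t=\frac{MB}{M+\sum_{s<t}p_{j_s}^2-h_t\psi_t^2}\in[0.8B,B].$$

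Write $\ell_j=q_j\psi_t$, and note that $\ell_{k-1},\ell_k\le1/32$. Rung $j$ has bias $\nu_t(p_j-\ell_j)$. With $F_t(j)=q_j(p_j-\ell_j)$, the update is
$$\chi_{t+1}=\chi_t+F_t(j_t)/h_{t+1}.$$
Since $|F_t(j)|\le\chi_t$ and $h_t\ge m$,
$$\log\chi_{t+1}-\log\chi_t=\frac{F_t(j_t)}{h_t\chi_t}+O(m^{-2}).\tag{14}$$
From now on, work on $\mathcal E$ with $m$ large.

**Case 1.** The logged actions score at most $\iota$, while rung $k$ scores at least $0.24$. By induction, only rungs are played. Up to $2\iota$, the score of rung $j+1$ minus that of rung $j$ is
$$\tfrac12\nu_t\ell_j-\big(\tfrac12+\nu_t\big)B/50.$$
The subtracted term lies in $[0.01B,0.012B]$. Comparing the played rung $j$ with its neighbours shows that $\ell_j\le0.04$, and that either $j=0$ or $\ell_j\ge0.009$. Hence
$$F_t(j_t)\ge0.45\,q_{j_t}\ge0.004/\chi_t.$$

**Case 2.** Call a round *exceptional* if $\omega_t>B/1000$. By (1), there are $O(\log^2m)$ such rounds. In all others, $a_t$ maximizes $f(\cdot,u_t)$ over the offered rungs to within $B/500$. This has two consequences for the played rung $j$.

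- We have $\ell_j\le0.54$. Otherwise rung $j+2$ exists, and its $f$-value is larger by at least $0.04\nu_t-0.02B\ge0.012B$.
- Either $j\le1$ or $\ell_j\ge0.12$. Otherwise rung $j-2$ has nonnegative bias, and its $f$-value is larger by at least $0.02B$.

Call a rung with these two properties *admissible*. Each parity has one, namely its first rung with $\ell_j\le0.54$. Let $F_t^i$ be the minimum of $F_t$ over admissible rungs of parity $i$. We claim that
$$\tfrac12(F_t^0+F_t^1)\ge0.008/\chi_t.$$

If $\psi_t<1/2$, only rungs $0$ and $1$ are admissible, and both have $F_t(j)\ge0.06$.

If $\psi_t\ge1/2$, every admissible rung has $\ell_j\in[0.12,0.54]$, so
$$\psi_tF_t(j)\ge\ell_j(0.49-\ell_j)\ge-0.027.$$
Of two distinct admissible rungs, one has $\ell_j\le0.27$, and for that one $\psi_tF_t(j)\ge0.044$. This proves the claim.

Let $i_t$ be the offered parity. The variables
$$\frac{F_t^{i_t}-\frac12(F_t^0+F_t^1)}{h_t\chi_t}$$
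are martingale differences bounded by $1/m$, whether or not $\mathcal E$ holds. As $T\le\kappa m$, Doob's inequality shows that their partial sums are uniformly $o(1)$ in probability. Exceptional rounds change the sum of (14) by only $O(m^{-1}\log^2m)$.

**The regret.** In both cases, summing (14) shows that with probability tending to one, for all $t\ge T/2$,
$$\log\chi_t\ge\sum_{s<t}\frac{0.004}{2m+s}-o(1)\ge0.004\log(1+\kappa/4)-o(1).$$
In all but $o(T)$ rounds, $q_{j_t}\chi_t=q_{j_t}+\ell_{j_t}\le1.04$, so $j_t\ge\log_2\chi_t-2$. Such a round has regret at least $(j_t-1)B/100$.

The amplification factor is therefore at least $c\log\kappa-C$ for a universal $c>0$. It is also at least $1$ by D.2, so it is $\Omega(1+\log\kappa)$. Case 1 gives both logarithmic entries for pooled LinUCB, and Case 2 gives the one for H-LinUCB. This proves Theorem 2. ∎

Finally, on the fixed action set of Case 1 the optimal rung is overrated, so $g_0=0$, and every nonzero gap is at least $B/100$. By Theorem 1, H-LinUCB has expected regret $O(\log^2T/B)$ on this sequence. For large $\kappa$, removing its online ellipsoid raises that regret to $\Omega(BT\log\kappa)$.
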